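# A simplex method for unbounded infinite network flow problems with integer supplies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simplex method for minimum-cost flow on countable networks whose only structural hypothesis is that supplies and demands are integers. Flows need not be bounded, costs need not be summable or of one sign, the graph may have directed cycles and infinite degrees, and an optimal flow need not exist. The feasible region consists of the flows with finite throughput at each node and absolutely convergent cost. From any extreme point, the method follows edges of strictly decreasing cost. It stops at an optimal flow, stops at an unbounded edge, or converges in value to the infimum. Ordinary pivots alternate with a degenerate step that changes the basis along a nearly cheapest infinite cycle. Examples show that infinite changes of basis cannot be avoided and that integrality cannot be dropped. The method is abstract, in that a step may consult infinitely much data. We show that this is unavoidable for deterministic methods with feasible iterates.

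**Keywords:** network simplex method, infinite networks, unbounded flows, degeneracy

**AMS subject classifications:** 90C35, 90C49, 05C63

## 1 Introduction

In a finite linear program, improving edges lead from any vertex to the optimal value. In an infinite one, a sequence of improving pivots can converge to the wrong value [6], and there may be no sequence that does better. We ask when a convergent sequence can be found in an infinite network.

Romeijn, Sharma and Smith [8] characterized the extremal flows of locally finite networks with integer data. Sharkey and Romeijn [10] studied a layered simplex method for capacitated networks, under a dual regularity condition obtained from uniform capacity bounds. Ryan, Smith and Epelman [9], our starting point, removed explicit capacities for acyclic networks with discounted costs and no demand nodes, and for a lot sizing model. They left open networks with both supplies and demands, naming matching and transportation as examples. Their proofs derive implicit bounds on the flows and then use compactness and continuity of the objective.

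General results do not close this gap. Ghate, Ryan and Smith [5] assume nondegeneracy and a closed set of bases. The recent geometric method of Smith and Ryan [11] assumes a compact feasible region, a continuous objective and strict nondegeneracy.

We prove that **a simplex method converges in value on every countable network with integer supplies and demands** (Theorem 4.7). The infimum is taken over flows with finite node throughputs and absolutely convergent cost, and at least one such flow must exist. We assume no compactness, continuity or transversality. A minimizing sequence may have no feasible cluster point at all (Section 5), so convergence cannot be proved by passing to a limiting tree.

There are two obstacles. First, a method that exchanges one arc at a time can never alter its basis far from the origin, and with demand nodes this can prevent convergence (Proposition 6.1). We therefore add a *re-basing* step, which keeps the flow fixed and changes the basis along an infinite cycle. Second, without bounds on the flows, pivots may send enormous amounts toward infinity for very little gain. A later re-basing can remove the arcs needed to take that flow back.

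We handle the second obstacle with an integer, the *defect* of a comparison flow. It counts the units that the flow exchanges with infinity outside the current basis. Pivots leave the defect unchanged, however long their steps. After re-basing along a nearly cheapest cycle, the comparison flow can be modified at almost no cost so that its defect does not increase. A bounded defect in turn forces each round to close a fixed fraction of the gap, up to small errors. This also bounds the number of re-basings (Theorem 4.9).

Several ingredients are borrowed. Layers come from [9, 10], and conformal decomposition is classical [1]. Canceling the most profitable cycles goes back to Weintraub [13]. The splicing in Lemma 4.4(ii) adapts the monotonicity argument for shortest augmenting paths [3]. Passing through components of positive arcs to bypass degeneracy resembles the contraction used for finite networks in [4].

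Section 2 states the problem, and Section 3 describes extremal flows and the objects that serve as bases. Section 4 gives the method and its analysis. Section 5 treats applications, Section 6 gives three impossibility results, and Section 7 concludes.

## 2 Integer-supply network flow problems

### 2.1 Graph structure

Let $G=(\mathcal N,\mathcal A)$ be a directed graph with countably many nodes and arcs. Parallel arcs and infinite degrees are allowed, but loops are not. Fix finite arc sets $A_1\subseteq A_2\subseteq\cdots$ with union $\mathcal A$, called *layers*. We write $E\subseteq^*E'$ when $E\setminus E'$ is finite.

A *walk* may traverse arcs forward or backward. A *path* is a finite walk without repeated nodes, and a *ray* is a one-way infinite walk without repeated nodes. A ray is an *out-ray* when traversed toward infinity and an *in-ray* when traversed from infinity. Its subrays are its *tails*. A *cycle* is either a finite cycle or a two-way infinite walk without repeated nodes, in both cases with a direction of traversal. We identify a walk with the vector that counts its forward minus its backward traversals of each arc.

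A *forest* is an arc set containing no finite or infinite cycle. Nodes that it does not touch count as one-node components. König's lemma [2] gives two facts about a locally finite forest.

- **(F1)** Each node $v$ of an infinite component starts exactly one ray $Q_v$ of the forest. Any two rays in the same component share a tail.
- **(F2)** Deleting an arc $a$ splits its component into two sides, at least one of them finite. If $a\in Q_v$, then $v$ lies on the finite side.

### 2.2 Node supplies and arc costs

Node $i$ has supply $b_i$, of either sign, and arc $a$ has cost $c_a\in\mathbb R$.

**Assumption 1.** Every $b_i$ is an integer.

This assumption is in force everywhere except Proposition 6.3.

Call $x\in\mathbb R^{\mathcal A}$ *admissible* if it is absolutely summable over the arcs at each node. An admissible integer vector has locally finite support. Let $(Mx)_i$ be the outflow minus the inflow at $i$, and put
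$$\|x\|=\sum_a|c_a||x_a|,\qquad Z(x)=\sum_a c_ax_a .$$
We call $\|x\|$ the norm, although it is only a seminorm. Our problem is
$$(P)\qquad Z^\star=\inf_{x\in F}Z(x),\qquad F=\{x\ge0:\ x\text{ admissible},\ Mx=b,\ \|x\|<\infty\}.$$
Members of $F$ are called *flows*. When $c\ge0$, the condition $\|x\|<\infty$ discards only solutions of infinite cost.

*Extremal flows* and *edges* are the faces of $F$ of dimension zero and one. A *pivot* moves from an extremal flow along an edge to a strictly cheaper extremal flow.

A walk is *residual* at $x$ if it goes backward only on arcs with $x_a>0$ and the sum of $|c_a|$ along it is finite.

### 2.3 Properties of integer-supply problems

**Lemma 2.1.** *Let a countable, locally finite directed multigraph, possibly with loops, satisfy $\sum_i|\mathrm{outdeg}(i)-\mathrm{indeg}(i)|\le\rho<\infty$. Its arcs can be partitioned into directed cycles, paths and rays, where the paths and rays have at most $\rho$ endpoints altogether.*

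*Proof.* Suppose a node has larger out-degree than in-degree, and consider the set of nodes reachable from it. If this set is finite, it contains a node with larger in-degree than out-degree. If it is infinite, it contains a directed ray from the given node. Removing the resulting path or ray lowers the total degree difference by its number of endpoints. The opposite imbalance is handled symmetrically, so after finitely many removals all degrees balance.

Now every arc $(i,j)$ lies on a directed cycle. This is clear if $j$ reaches $i$. Otherwise, the set reachable from $j$ and the set that reaches $i$ are disjoint. Both are infinite by degree counting, so they contain the two rays of an infinite cycle. Repeatedly remove a cycle through the first remaining arc in a fixed enumeration. □

We apply the lemma to an admissible integer vector $d$ by taking $|d_a|$ copies of each arc $a$, reversed when $d_a<0$. This gives a *conformal decomposition*: the pieces sum to $d$ without cancellation, and their norms sum to $\|d\|$. If $d=y-x$, then $x$ plus any subfamily of the pieces lies coordinatewise between $x$ and $y$. If $x,y\ge0$ have finite norm, every piece is residual at $x$.

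**Lemma 2.2.** *For every flow $y$ there is an integer flow of cost at most $Z(y)$. Every extremal flow is integer.*

*Proof.* We construct a random integer flow with mean $y$.

At each node incident with $A_n$, aggregate the outflow on arcs outside $A_n$ into one variable and the inflow on such arcs into another. Together with $(y_a)_{a\in A_n}$, these values solve a finite totally unimodular system with integer right-hand side. They are therefore the mean of a random integer solution in which each coordinate is rounded up or down. Let $Y^n$ be its restriction to $A_n$, extended by $\lfloor y_a\rfloor$ elsewhere. For $m\le n$ and a node $i$ incident with $A_m$,
$$\mathbb E\Big|b_i-\sum_{a\in A_m}M_{ia}Y^n_a\Big|\le\sum_{a\notin A_m}|M_{ia}|\,y_a. \tag{2.1}$$

Let $Y$ be a subsequential limit in distribution on the compact space $\prod_a\{\lfloor y_a\rfloor,\lceil y_a\rceil\}$. Then $\mathbb EY=y$, so almost surely $Y$ is admissible and has finite norm. Inequality (2.1) passes to $Y$. Letting $m\to\infty$ and applying Fatou's lemma gives $MY=b$ almost surely.

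Since $\mathbb EZ(Y)=Z(y)$, the first claim follows. If some $y_a$ is fractional, conditioning on the two values of $Y_a$ writes $y$ as a strict convex combination of two distinct flows. □

## 3 Basic feasible flows and frames

The following characterization is due to [8] for locally finite networks. See also [7] for doubly stochastic matrices.

**Lemma 3.1.** *A flow is extremal if and only if it is integer and its support is a forest. If $F\ne\emptyset$, an extremal flow exists.*

*Proof.* Extremal flows are integer by Lemma 2.2. If the support of an integer flow $x$ contains a cycle $C$, then $x\pm C$ are flows, and $x$ is not extremal. If the support is a forest, every flow $y$ supported in it equals $x$. To see this, sum the equations $M(y-x)=0$ over a finite side of each arc. Hence $x$ is extremal.

For existence, take an integer flow $y$ and positive weights $p_a\ge|c_a|$ on its support with $p\cdot y<\infty$. The flows $x$ supported in $\operatorname{supp}y$ with $p\cdot x\le p\cdot y$ form a compact set in the product topology, because this support is locally finite. The function $p\cdot x$ is lower semicontinuous on this set. Its minimizers form a nonempty compact face of $F$, which has an extreme point by the Krein–Milman theorem. □

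Call an arc set $E$ *thin* if it is locally finite, $\sum_{a\in E}|c_a|<\infty$, and $E\setminus B$ is a forest for some finite $B$. The support of an extremal flow is thin, and adding finitely many arcs preserves thinness. By (F1), two rays in a thin set either share a tail or have disjoint tails.

Let $F_E$ be the face of $F$ consisting of the flows supported in $E$.

**Lemma 3.2.** *If a thin set $E$ contains the support of an extremal flow $x$, then $F_E$ is a finite-dimensional polyhedron containing no line. Every pivot from $x$ leads to $x+\theta C$ for some cycle $C$ and positive integer $\theta$.*

*Proof.* Let $d$ be supported in $E$ with $Md=0$. For $a\in E\setminus B$, summing over a finite side of $a$ expresses $d_a$ as a combination of $(d_e)_{e\in B}$ with coefficients in $\{0,\pm1\}$. These vectors $d$ therefore form a finite-dimensional space. Each is bounded, and so has finite norm. The constraints $x_a+d_a\ge0$ involve only finitely many distinct linear forms, and for each form only the smallest $x_a$ matters. Nonnegativity excludes lines.

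If a pivot leads to $x'$, take a cycle $C$ in a conformal decomposition of $x'-x$. The vectors $(x+x'\pm C)/2$ are flows whose midpoint lies on the edge. Hence $C$ is parallel to $x'-x$. □

We call $\theta$ the *step length* of the pivot. By the lemma, the classical simplex method with any anti-cycling rule can be run on $F_E$. After finitely many pivots it finds an optimal vertex of $F_E$ or an improving unbounded edge. The vertices and edges it uses are vertices and edges of $F$.

Adding layers one after another lets it approach the value
$$V(E)=\inf\{Z(y):y\in F,\ \operatorname{supp}y\subseteq^*E\}=\lim_{n\to\infty}\ \inf_{F_{E\cup A_n}}Z .$$
Finite changes to $E$ do not affect $V(E)$.

Let $E\supseteq\operatorname{supp}x$ be thin. An arc of $E$ is *idle* if $x_a=0$. A ray in $E$ with infinitely many idle arcs is an *exit* if it is residual as an out-ray, and an *entrance* if it is residual as an in-ray. Exits and entrances are called *one-way rays*. We identify two of them when they share a tail.

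A *frame* for an extremal flow $x$ is a thin set $E\supseteq\operatorname{supp}x$ in which finitely many one-way rays cover all but finitely many idle arcs. Frames serve as our bases. The support of $x$ is itself a frame. A frame has only finitely many one-way rays, since each shares infinitely many arcs with one of the covering rays.

**Lemma 3.3.** *If $E$ is a frame for $x$, then $E\cup A_n$ is a frame for every extremal flow $x'\in F_{E\cup A_n}$.*

*Proof.* Every cycle in $E\cup A_n$ uses an arc of a fixed finite set. Thus $x-x'$ is a conformal sum of finitely many cycles, all residual at $x'$. With finitely many exceptions, an arc that is idle for $x'$ lies on a tail of one of these cycles or on a one-way ray for $x$. Such a ray either shares a tail with one of the cycles or has a tail on which $x'=x$.

Therefore finitely many rays, each residual at $x'$ in some direction, cover all but finitely many idle arcs. Discard those that contain only finitely many idle arcs. □

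Every frame has a *core*. This is a finite set $B$ such that $E\setminus B$ is a forest containing a chosen tail of each one-way ray, and every idle arc of $E\setminus B$ lies on one of these tails. To obtain a core, delete finitely many arcs to get a forest, choose the tails, and then delete the remaining idle arcs. By (F1), distinct one-way rays lie in distinct components. It follows that finite components of $E\setminus B$ have no idle arcs, and that $Q_v$ is a residual out-ray unless its component contains an entrance.

## 4 A simplex method

We first describe the step that changes a frame at infinity.

**Procedure 1 (Opening a ray).** Let $E$ be a frame for $x$ with core $B$, and let $R$ be a residual out-ray.

(i) For each entrance whose component of $E\setminus B$ contains infinitely many nodes of $R$, delete from $E$ the idle arcs of that component. We say that this entrance is *closed*.

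(ii) If infinitely many nodes of $R$ now lie in infinite components of $E\setminus B$, stop. Otherwise take a tail of $R$ that avoids the arcs of $B$ and meets only finite components. Starting at its first node, repeat the following two moves:

- go within the current component to the last node of $R$ in that component;
- take the next arc of $R$.

Add the resulting ray $R'$ to $E$.

An in-ray is opened symmetrically, and doing so closes exits.

Call two rays *linked* if $\operatorname{supp}x$ contains infinitely many disjoint paths between them, where a common node counts as a path. These *links* are residual in both directions. A link can be chosen with arbitrarily small norm and with its ends arbitrarily far along both rays.

**Lemma 4.1.** *Procedure 1 returns a frame $E'$ for $x$, and every closed entrance is linked to $R$. From nodes arbitrarily far along $R$ there are residual out-rays in $E'$ of arbitrarily small norm. The symmetric statements hold for in-rays.*

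*Proof.* The component of an entrance consists of its chosen tail together with disjoint finite trees of positive arcs, one at each node of the tail. If the entrance is closed, $R$ meets infinitely many of these trees, which gives the links. Deleting the idle arcs splits that component into finite ones. So after step (i) we still have a frame with core $B$.

Suppose step (ii) stops immediately. Only finitely many nodes of $R$ lie in the components of the remaining entrances. Hence $Q_v$ is a residual out-ray for infinitely many nodes $v$ of $R$. By (F2), each arc belongs to only finitely many $Q_v$. Since $|c|$ is summable on $E$, we have $\|Q_v\|\to0$.

Otherwise $R'$ passes through distinct finite components, all without idle arcs, and joins them by arcs of $R$. It is therefore residual. Stringing these components along $R'$ creates no cycle, so $(E\setminus B)\cup R'$ is a forest. Thus $E\cup R'$ is a frame with one new exit. The ray $R'$ has infinitely many nodes on $R$, and its tails from these nodes are the required out-rays. □

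**Procedure 2 (Re-basing).** Given an infinite residual cycle $C$, open an out-ray of $C$ and then an in-ray of $C$. For a finite cycle, do nothing.

**Lemma 4.2.** *If re-basing along $C$ produces $E'$, then $V(E')\le Z(x)+Z(C)/3$.*

*Proof.* For finite $C$, use the flow $x+C/3$. Otherwise, Lemma 4.1 gives a node $v$ far along the out-ray of $C$, and a residual out-ray $Q$ from $v$ of small norm, contained in the frame produced by the first opening.

Suppose $Q\subseteq^*E'$. Take a residual in-ray in $E'$ of small norm that ends far along the in-ray of $C$. Let $W$ follow this in-ray, then $C$ up to $v$, and then $Q$.

Otherwise $Q$ shares a tail with an exit closed by the second opening, so $Q$ is linked to the in-ray of $C$. Take a distant link of small norm from a node $p$ of $Q$ to a node $q$ of that in-ray. Let $W$ follow $C$ from $q$ to $v$, then $Q$ to $p$, and then the link.

In both cases $MW=0$, $\operatorname{supp}W\subseteq^*E'$, and $W$ is a sum of three residual paths or rays. Since $x$ is integer, $x+W/3$ is a flow. Finally, $Z(W)$ can be made arbitrarily close to $Z(C)$. □

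**Algorithm 1. The layered simplex method with re-basing**

1. **Input:** an extremal flow $x^0$ and a number $\kappa>0$. Set $x\leftarrow x^0$, $E\leftarrow\operatorname{supp}x^0$ and $t\leftarrow1$.
2. **Tolerance.** Let $\Theta_t$ be the sum of the step lengths of all pivots made so far. Set $\delta_t=\kappa2^{-t}/(1+\Theta_t)$.
3. **Pivoting.** For $n=1,2,\dots$, set $E\leftarrow E\cup A_n$ and pivot to an optimal vertex of $F_E$, until $Z(x)\le V(E)+\delta_t$. If an improving unbounded edge is found, **stop**.
4. **Pricing.** If no residual cycle has negative cost, **stop**. Otherwise let $\eta_t$ be the supremum of $-Z(C)$ over residual cycles $C$. Choose a residual cycle $C_t$ with $Z(C_t)\le\delta_t-\eta_t$, or with $Z(C_t)\le-1$ if $\eta_t=\infty$.
5. **Re-basing.** Apply Procedure 2 to $C_t$. Set $t\leftarrow t+1$ and return to line 2.

The test in line 3 and the choice in line 4 may depend on infinitely much data. The algorithm is thus abstract, as is the general algorithm of [9].

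By Lemmas 3.3 and 4.1, $E$ is always a frame for $x$. Write $x^t$ and $E^t$ for the flow and frame at line 4 of round $t$. The frame $E^{t+1}$ differs in finitely many arcs from the one produced by re-basing in round $t$. Lemma 4.2 gives
$$Z(x^{t+1})\le Z(x^t)+Z(C_t)/3+\delta_{t+1}. \tag{4.1}$$

It remains to show that if no single cycle gains much, the flow is close to optimal. The difficulty is that the gap could be spread over more and more cycles. The defect controls this.

A *pseudoflow* is an admissible integer vector $w\ge0$ of finite norm. Its *imbalance* is $\sum_i|(Mw)_i-b_i|$. An integer flow $y$ has *defect at most $\rho$ relative to $E$* if, for every finite arc set $A'$ and every $\tau>0$, there is a pseudoflow $w$ of imbalance at most $\rho$ such that
$$\operatorname{supp}w\subseteq^*E,\qquad w=y\text{ on }A',\qquad\|w-y\|\le\tau .$$
This property does not involve the current flow, and finite changes to $E$ do not affect it.

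**Lemma 4.3.** *Let $y$ be an integer flow, and let $w$ be a pseudoflow of imbalance at most $\rho$ with $\operatorname{supp}w\subseteq^*E$. There is an integer flow $y'$ of defect at most $\rho$ relative to $E$ with $Z(y')\le Z(w)+\|y-w\|$.*

*Proof.* Decompose $y-w$ conformally, and let $y'$ be $w$ plus the paths and rays. Then $y'$ is balanced and lies between $w$ and $y$, which gives the cost bound. There are at most $\rho$ rays. Cutting each off sufficiently far out gives the pseudoflows required in the definition of defect. □

For the next two lemmas, fix a round in which a cycle is chosen and $\eta_t<\infty$. Drop the index $t$, and let $E'$ be the frame after re-basing. By line 3,
$$Z(z)\ge Z(x)-\delta\quad\text{for every flow }z\text{ with }\operatorname{supp}z\subseteq^*E. \tag{4.2}$$

A *$k$-route* is a residual walk that consists of an in-ray, a finite walk and an out-ray, and that traverses each arc $a$ backward at most $kx_a$ times.

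**Lemma 4.4.**

(i) *Every $k$-route $W$ satisfies $Z(W)\ge-\eta-k\delta$.*

(ii) *Let $U$ be a 2-route whose in-ray shares a tail with a closed entrance, or whose out-ray shares a tail with a closed exit. Then $Z(U)\ge-5\delta$.*

*Proof.* (i) Suppose the two rays of $W$ have infinitely many common nodes. Each such node cuts out a finite closed subwalk $W'$, and these subwalks exhaust $W$. Applying (4.2) to $x+W'/k$ gives $Z(W')\ge-k\delta$. Hence $Z(W)\ge-k\delta$.

Otherwise only finitely many nodes are visited more than once. Erasing loops splits $W$ into a residual infinite cycle and finitely many finite closed walks. The cycle costs at least $-\eta$. If $W'$ is the sum of the closed walks, then $Z(W')\ge-k\delta$ as before.

(ii) In the first case, the out-ray of $C$ is linked to the in-ray of $U$. Follow $C$ from infinity to a distant link, cross the link, and follow $U$ from there. This is a 4-route, and its cost can be made arbitrarily close to $Z(C)+Z(U)$. By (i) and the choice of $C$,
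$$Z(U)\ge-\eta-4\delta-Z(C)\ge-5\delta .$$
The second case is symmetric. □

Part (ii) says that the rays lost in re-basing have almost no value. The next lemma uses this to carry a comparison flow across the re-basing.

**Lemma 4.5.** *Let $y$ be an integer flow of defect at most $\rho$ relative to $E$.*

(i) *We have $Z(x)-Z(y)\le\delta+\rho(\eta+3\delta)$.*

(ii) *There is an integer flow $y'$ of defect at most $\rho$ relative to $E'$ with $Z(y')\le Z(y)+(5\rho+2)\delta$.*

*Proof.* Fix $\tau>0$, and decompose $y-x$ conformally into cycles $K_1,K_2,\dots$. Choose finitely many of them and a finite portion $P_i$ of each, so that
$$\Big\|y-x-\sum_iP_i\Big\|\le\tau .$$
Here $P_i=K_i$ if $K_i$ is finite, and $P_i$ is a nontrivial subpath otherwise.

Next choose $w$ as in the definition of defect, agreeing with $y$ on the arcs of all the $P_i$. The equation
$$w-x=\sum_iP_i+h$$
defines a vector $h$ with $\|h\|\le2\tau$, and the sum has no cancellation.

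Form the directed multigraph of $h$. For each $P_i$, add a single arc from its first node to its last, which is a loop if $P_i$ is a cycle. The degree differences of this multigraph are the entries of $Mw-b$. Apply Lemma 2.1 and expand the added arcs. We obtain a sum without cancellation
$$w-x=D_0+D_1+\dots+D_m .$$
Here $D_0$ is the sum of the cycles, and $D_1,\dots,D_m$ are residual walks with at most $\rho$ endpoints altogether. In particular, $m\le\rho$. Each $P_i$ is assigned whole to one term. Since $x+D_0$ is a flow lying between $x$ and $w$, (4.2) gives $Z(D_0)\ge-\delta$.

Let $J$ be the set of indices $j\ge1$ with $\operatorname{supp}D_j\subseteq^*E'$.

*Claim. For all $j\ge1$, $Z(D_j)\ge-\eta-3\delta-3\tau$. If moreover $j\notin J$, then $Z(D_j)\ge-5\delta-3\tau$.*

If no $P_i$ is assigned to $D_j$, then $\|D_j\|\le2\tau$ and both bounds hold. Otherwise, at each endpoint of $D_j$, remove the portion between that endpoint and the nearest $P_i$, and continue along $K_i$ instead. The cycle $K_i$ is infinite, because a loop lies on no path or ray. The removed portions have total norm at most $2\tau$, and the added rays have total norm at most $\tau$.

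The walk $D_j$ traverses each arc $a$ backward at most $x_a$ times, and each added ray is residual. The result $U_j$ is therefore a 3-route, and it is a 2-route if $D_j$ has only one endpoint. Lemma 4.4(i) gives the first bound.

If $j\notin J$, then $D_j$ is infinite. It has a tail that is a residual ray in $E$ and that loses infinitely many arcs in re-basing. Only idle arcs of closed rays are deleted. So this tail is a closed entrance if it is an in-ray, and a closed exit if it is an out-ray. Lemma 4.4(ii), applied to $U_j$, gives the second bound. This proves the claim.

Summing the first bound yields
$$Z(y)+\tau\ge Z(w)\ge Z(x)-\delta-\rho(\eta+3\delta+3\tau).$$
Letting $\tau\to0$ proves (i).

For (ii), put $w'=x+\sum_{j\in J}D_j$. This is a pseudoflow of imbalance at most $\rho$ with $\operatorname{supp}w'\subseteq^*E'$. By the second bound,
$$Z(w')=Z(w)-Z(D_0)-\sum_{j\ge1,\ j\notin J}Z(D_j)\le Z(y)+\tau+\delta+\rho(5\delta+3\tau).$$

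Let $\hat y$ be $x$ plus those cycles $K_i$ whose portions $P_i$ are assigned to walks $D_j$ with $j\in J$. It is an integer flow, being balanced and between $x$ and $y$. Moreover,
$$\|\hat y-w'\|\le\tau+\|h\|\le3\tau .$$
Lemma 4.3, applied to $\hat y$ and $w'$, gives an integer flow $y'$ of defect at most $\rho$ relative to $E'$ with
$$Z(y')\le Z(y)+(5\rho+1)\delta+(3\rho+4)\tau .$$
Take $\tau\le\delta/(3\rho+4)$. □

The losses in Lemma 4.5(ii) are small only in late rounds. We therefore need to introduce a comparison flow at a late round, with a bound on its defect.

**Lemma 4.6.** *For every integer flow $y$ and every $\varepsilon>0$ there is an integer $N$ with the following property. At the start of each round $s$, some integer flow of cost at most $Z(y)+\varepsilon$ has defect at most $2N+2\Theta_s$ relative to the current frame.*

*Proof.* Decompose $y-x^0$ conformally. Adding finite portions of $N$ of the cycles to $x^0$, for a suitable $N$, gives a pseudoflow $w$ of imbalance at most $2N$. For $x=x^0$ it satisfies
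$$\|w-y\|<\varepsilon/2,\qquad w-x\text{ has finite support}. \tag{4.3}$$

We maintain (4.3) across each pivot $x\to x+\theta K$. If $K$ is finite, leave $w$ unchanged. Otherwise, add to $w$ the vector $\theta(K^-+K^+)$, where $K^-$ and $K^+$ are a disjoint in-ray and out-ray of $K$. Choose them to avoid $\operatorname{supp}(w-x)$ and to have norms small enough to preserve the strict inequality. On these rays the new $w$ equals the new flow, so it is nonnegative. The imbalance rises by at most $2\theta$.

At the start of round $s$, apply Lemma 4.3 to $y$ and $w$. □

We can now prove the main result.

**Theorem 4.7.** *Consider (P) on a countable network with integer supplies and arbitrary real costs. From any extremal flow, Algorithm 1 generates adjacent extremal flows of strictly decreasing cost, and one of the following holds.*

(i) *It stops at an optimal flow.*

(ii) *It stops at an improving unbounded edge, and $Z^\star=-\infty$.*

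(iii) *It makes infinitely many pivots, and the costs converge to $Z^\star\in[-\infty,\infty)$.*

*Proof.* A stop in line 3 gives (ii). Suppose the algorithm stops in line 4. For every integer flow $y$, the vector $y-x$ is a conformal sum of residual cycles, each of nonnegative cost. By Lemma 2.2, $x$ is optimal.

If some execution of line 3 never ends, then $V(E)=-\infty$ and the costs tend to $-\infty$. Whenever the costs tend to $-\infty$, (iii) holds. So assume that there are infinitely many rounds and that $Z(x^t)$ decreases to a finite limit $L$. By (4.1), $\liminf_tZ(C_t)\ge0$. Thus $\eta_t$ is eventually finite, and $\eta_t\to0$.

Fix an integer flow $y$ and $\varepsilon>0$, and take $N$ from Lemma 4.6. Choose $s$ so that $\eta_t<\infty$ for all $t\ge s$ and $10(N+1)\kappa2^{1-s}\le\varepsilon$. Put $\rho=2N+2\Theta_s$. Since $\Theta_t$ is nondecreasing,
$$\sum_{t\ge s}(5\rho+2)\delta_t\le\frac{10N+10\Theta_s+2}{1+\Theta_s}\,\kappa2^{1-s}\le\varepsilon .$$

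Start with the flow given by Lemma 4.6 and apply Lemma 4.5(ii) in each round. For every $t\ge s$ we obtain an integer flow of cost at most $Z(y)+2\varepsilon$ and defect at most $\rho$ relative to $E^t$. Lemma 4.5(i) then gives
$$Z(x^t)\le Z(y)+2\varepsilon+\delta_t+\rho(\eta_t+3\delta_t).$$
Here $\rho$ does not depend on $t$. Letting $t\to\infty$ yields $L\le Z(y)+2\varepsilon$. Since $y$ and $\varepsilon$ were arbitrary, Lemma 2.2 gives $L=Z^\star$.

Finally, there are infinitely many pivots. Otherwise the last flow would be optimal, and line 4 would stop the algorithm. □

**Corollary 4.8.** *With integer supplies, an extremal flow is optimal if and only if no edge at it is improving. If $Z^\star$ is finite, it equals the infimum of $Z$ over the extremal flows.*

The same argument gives a rate in terms of rounds, each of which has at most one re-basing.

**Theorem 4.9.** *Suppose the supplies are integer and $Z^\star>-\infty$. Let $y$ be an integer flow with $Z(y)\le Z(x^0)$. Suppose $y-x^0$ has a conformal decomposition with at most $N\ge1$ infinite cycles and any number of finite ones. Then in every round $t$ that the algorithm reaches,*
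$$Z(x^t)-Z(y)\le\Big(1-\frac1{6N}\Big)^{t-1}\big(Z(x^0)-Z(y)\big)+(10N+5)\kappa .$$

*Proof.* Keeping finitely many finite cycles and truncating the infinite ones shows that $y$ has defect at most $2N$ relative to $\operatorname{supp}x^0$. Also $\eta_t\le Z(x^t)-Z^\star<\infty$, and $\sum_t\delta_t\le\kappa$.

By Lemma 4.5(ii), every round has a comparison flow of defect at most $2N$ and cost at most $L=Z(y)+(10N+2)\kappa$. Put $g_t=Z(x^t)-L$. Lemma 4.5(i) gives $\eta_t\ge g_t/(2N)-4\delta_t$. Substituting in (4.1) and using $\delta_{t+1}\le\delta_t/2$, we get
$$g_{t+1}\le\Big(1-\frac1{6N}\Big)g_t+3\delta_t .$$
Iterate this inequality, noting that $g_1\le Z(x^0)-Z(y)$. □

By Lemmas 2.1 and 2.2, such flows $y$ exist with cost arbitrarily close to $Z^\star$, although $N$ may depend on the accuracy. The theorem does not bound the number of pivots within a round.

## 5 Transportation, lot sizing and dynamic programming

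### 5.1 Transportation and assignment

Take countably many origins and destinations with integer supplies and demands. Allow any set of origin–destination pairs, including all of them, with arbitrary real costs. If some shipping plan has absolutely convergent cost, Lemma 3.1 provides a starting point. Theorem 4.7 then applies to the infimum over all such plans.

This class lies beyond compactness arguments. Consider the assignment problem on $\mathbb N\times\mathbb N$ with $c_{1j}=1/j$ and all other costs zero. The infimum is zero and is not attained. In every pointwise cluster point of a minimizing sequence, origin 1 ships nothing, so no cluster point is feasible.

### 5.2 Capacities and planning problems

An arc $(i,j)$ with integer capacity $u$ can be replaced by arcs $(i,k)$, $(\ell,k)$ and $(\ell,j)$, where $k$ and $\ell$ are new nodes with $b_k=-u$ and $b_\ell=u$. The first arc carries the original cost, and the others cost nothing. This is an affine bijection of feasible regions that preserves cost and norm. Theorem 4.7 therefore covers any mixture of integer-capacitated and uncapacitated arcs.

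In particular, it applies to the lot sizing network of [9, Section 6] with backlogging arcs and integer production or storage limits added. For integer demands and nonnegative costs, it suffices that some plan has finite cost. Neither bounded demands nor geometric discounting is needed.

For the pure-supply networks and dynamic programs of [9], every feasible flow has finite norm by the proof of [9, Lemma 2.5]. There $F$ is the whole feasible region, and Algorithm 1 converges to the same optimal value.

## 6 Limits of the method

Fix $N\ge2$ and consider the following transportation problem.

- For each $k\in\mathbb Z$ there is a destination $v_k$ with demand $N$.
- For each $k\in\mathbb Z$ there are origins $u_{k,1},\dots,u_{k,N}$ with unit supply.
- Each $u_{k,\ell}$ has arcs to $v_k$ and $v_{k+1}$.
- The arcs $(u_{0,\ell},v_0)$ cost 1, and all others cost 0.

By flow balance, the total amount $\varphi$ sent from the origins $u_{k,\ell}$ to $v_{k+1}$ does not depend on $k$. The cost of a flow is $N-\varphi$. Let $x^0$ be the unique flow with $\varphi=0$, which is extremal. The optimal flow has $\varphi=N$ and differs from $x^0$ by $N$ infinite cycles.

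**Proposition 6.1.** *In this network, consider a sequence of flows starting at $x^0$. Suppose it is divided into $m$ stretches, each beginning with the last flow of the preceding one. Suppose each stretch has a forest $T$ such that all its flows satisfy $\operatorname{supp}x\subseteq^*T$. Then every flow in the sequence costs at least $N-m$.*

*Proof.* For each $k$, at most one origin $u_{k,\ell}$ has both of its arcs in $T$, since two such origins would form a cycle. Take two flows in one stretch. For large $k$, both ship from the origins $u_{k,\ell}$ only along $T$, so they agree at all but at most one of these origins. Their values of $\varphi$ therefore differ by at most 1. □

A method that exchanges finitely many tree arcs per step has $m=1$. It fails on this network for every pivot rule and every initial tree for $x^0$. Reaching the optimum takes at least $N-1$ infinite changes of basis. For small $\kappa$, Theorem 4.9 shows that Algorithm 1 reaches it in $O(N\log N)$ rounds, since extremal costs here are integers.

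The same network rules out a general finite implementation. A *local query* reveals the supply of one node and its incident arcs, with their costs and initial flows.

**Proposition 6.2.** *Suppose a deterministic method produces feasible iterates on all locally finite integer-supply networks, given an initial extremal flow. If it determines each coordinate of each iterate from finitely many local queries, then it fails to converge in value on the network above.*

*Proof.* Delete the arcs $(u_{k,\ell},v_{k+1})$ for one value of $k$. In the resulting network, $x^0$ is the only flow. For large $k$, the queries that determine a given coordinate of a given iterate cannot distinguish the two networks. That coordinate must therefore agree with $x^0$. Hence every iterate equals $x^0$. □

Finally, integrality is needed even without demand nodes. The following example is akin to the known failure of policy improvement in undiscounted dynamic programming; see [12].

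**Proposition 6.3.** *There is a locally finite network with no directed cycles, nonnegative dyadic supplies and costs in $\{0,1\}$, for which $Z^\star=0$ but every extremal flow reachable by finitely many edges from a certain extremal flow costs 1.*

*Proof.* Take a directed ray $v_1,v_2,\dots$ of zero-cost arcs, with supply $2^{-i}$ at $v_i$. Give each $v_i$ its own directed *side ray* of zero-supply nodes. Its first arc costs 1 and its other arcs cost 0.

A flow is determined by the fraction $p_i$ of the throughput of $v_i$ that takes the side ray. The flow is affine and nonconstant in each $p_i$ separately. So extremal flows have all $p_i\in\{0,1\}$. Conversely, each such flow is the only flow within its support, and is therefore extremal. Setting all $p_i=0$ gives cost zero.

Suppose two extremal flows $x$ and $x'$ differ in both $p_i$ and $p_j$, with $i<j$. Let $k\in(i,j]$ be the first index after $i$ at which either flow uses a side ray. The side rays at $v_i$ and $v_k$, with the path between them, form a cycle on which $(x+x')/2$ is bounded away from zero. This cycle avoids the arc $(v_j,v_{j+1})$, where $x$ and $x'$ differ, so it is not parallel to $x'-x$. Hence $[x,x']$ is not an edge.

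Each edge therefore changes only one $p_i$. Start with all $p_i=1$. After finitely many edges, $p_i=1$ for all large $i$. All supply then leaves through side rays, at total cost 1. □

## 7 Conclusion

On countable networks, integer supplies suffice for a simplex method to reach or approach the infimum over flows with finite throughput and absolutely convergent cost, or to detect unboundedness. The method adds one operation to layered pivoting, a change of basis along a nearly cheapest infinite cycle. Its analysis replaces compactness by a bound on the number of units that a comparison flow sends outside the basis.

We have not shown that the iterates themselves converge when an optimal flow exists, and we have not bounded the number of pivots in a round. It also remains open whether Theorem 4.7 extends to unbounded totally unimodular programs. Our proof uses the fact that an infinite cycle has only two tails, which has no evident counterpart there.
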